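# Rate-optimal nonparametric regression for group testing data under every covariate-based grouping

Claude

*Autonomous unpublished manuscript*

**Abstract:** In group testing, specimens are mixed before being tested, so that one binary result is recorded per group. Existing nonparametric estimators of the conditional probability of infection $p$ are tailored either to random groups or to groups sorted by their covariates. We construct an estimator for all ways of forming disjoint groups from the covariates. We assume that the expected number of positives per group is bounded, and that a rescaling of $-\log(1-p)$ lies in a known convex class with entropy exponent below two and a member bounded away from zero. For each design, the pointwise risk is then within a constant factor of the minimax risk of that design. If the whole class is bounded away from zero, a refinement reduces the factor to $5/4+o(1)$ along any designs that permit uniformly consistent estimation. For random groups, Lipschitz curves in such a class and a design density bounded above and below, a local polynomial version of odd order has the asymptotic bias of the estimator of Delaigle and Meister (2011). Its variance attains the information bound, and is in general strictly smaller than theirs. Group sizes may be unequal and unbounded.

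**Keywords:** binary regression; efficiency; local polynomial estimator; minimax risk; pooled data; sequential prediction.

**AMS subject classification:** 62G08, 62C20

## 1 Introduction

We study the estimation of $p(x)=P(Y=1\mid X=x)$ when the covariate $X$ is recorded for every individual, but the status $Y$ is seen only through tests on pooled specimens. Pooling goes back to Dorfman (1943) and is common in screening for rare infections. Parametric regression methods for such data were developed by Farrington (1992) and Vansteelandt et al. (2000), among others.

Delaigle and Meister (2011) gave the first nonparametric estimator. Their Theorem 3.1 provides its asymptotic bias and variance for random groups of bounded size. Wang et al. (2013) proposed a local likelihood method, and Delaigle et al. (2014) weighted random groups according to their sizes. Delaigle and Hall (2012) noted that the estimator of Delaigle and Meister is inconsistent when individuals are sorted by covariate before pooling. They constructed another estimator for that design, allowing the prevalence to decrease and the groups to grow. See also Wang et al. (2014) on semiparametric models and Delaigle and Hall (2015) on dilution.

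Groups made up by household, clinic or age band are neither random nor sorted, and to our knowledge the attainable accuracy for general groupings has not been determined. We assume a bounded expected number of positives per group and a known convex class of curves, subject to the entropy and positivity requirements of Condition A below. We then find the pointwise minimax risk of *every* design, up to constants that do not depend on the design, and attain it with a single method. For classes bounded away from zero, the constant is asymptotically at most $5/4$ whenever uniformly consistent estimation is possible. For random groups, under the global smoothness and positivity requirements of Condition B, we replace the variance in the theorem of Delaigle and Meister by the optimal one, keep their bias, and allow unbounded group sizes.

Several ingredients are known. Our weights are the minimax affine weights of Donoho (1994); see also Juditsky and Nemirovski (2009) and Armstrong and Kolesár (2018). That theory does not apply directly, because the mean of a test result is nonlinear in the curve. Hirshberg and Wager (2018) handled a similar nonlinearity, for identically distributed observations, by linearising at a pilot estimate. We linearise at sequential forecasts, as in the online one-step method of Luedtke and van der Laan (2016). The forecasts use exponential weighting over nets (Yang and Barron, 1999; Cesa-Bianchi and Lugosi, 2006). The step we believe to be new is to process the groups *in decreasing order of absolute weight*, which controls the linearisation error without any condition on the design.

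Section 2 defines the estimators and Section 3 gives their properties. Section 4 treats tests with errors, and Section 5 concludes. Proofs are in the Appendix.

## 2 Model and methodology

There are $N$ individuals in $J$ disjoint groups of sizes $n_1,\dots,n_J$. Individual $i$ of group $j$ has covariate $X_{i,j}$ in a set $\mathcal X$ and status $Y_{i,j}$. The *design* $\mathcal D$ consists of the covariates and the grouping. Given $\mathcal D$, the $Y_{i,j}$ are independent Bernoulli$\{p(X_{i,j})\}$ variables. This holds if individuals are sampled independently and then grouped by any rule, possibly randomised, that uses only their covariates. We observe $\mathcal D$ and $Z_j=1-\max_iY_{i,j}$, and write $E_{\mathcal D}$ for expectation given $\mathcal D$.

Let $G(t)=1-e^{-t}$ for $t\ge0$ and $G(t)=t$ for $t<0$. We write
$$p=G(\delta\theta),\qquad\theta\in\Theta,$$
where $\delta>0$ is a known scale, which may depend on $N$, and $\Theta$ is a known compact convex class of at least two functions $\mathcal X\to[0,1]$. The supremum norm is $\|\cdot\|$, and $\Theta(\theta,r)=\{\eta\in\Theta:\|\eta-\theta\|\le r\}$. Put
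$$t_j(\theta)=\delta\sum_{i=1}^{n_j}\theta(X_{i,j}),\qquad\lambda_j=\delta n_j,\qquad\mu_j(\theta)=E_{\mathcal D}Z_j=e^{-t_j(\theta)}.$$
The variable $\xi_j=1-Z_je^{t_j(\theta)}$ has conditional mean zero and variance $\sigma_j^2(\theta)=e^{t_j(\theta)}-1$.

Let $L$ be a linear functional that is continuous for $\|\cdot\|$, such as $L\theta=\theta(x)$. If we could observe $t_j(\theta)+\xi_j$, estimating $L\theta$ would be a linear problem, and we first choose weights for that problem. Take a compact convex $\Theta'\subset\Theta$ and positive working variances $s=(s_1,\dots,s_J)$. Let $U(\Theta')=\{(\eta-\eta')/2:\eta,\eta'\in\Theta'\}$ and
$$Q_s(u)=\sum_{j=1}^J\frac{t_j(u)^2}{s_j},\qquad\rho^2(L,\Theta',s)=\max_{u\in U(\Theta')}\frac{(Lu)^2}{1+Q_s(u)}.\tag{2.1}$$
If $u^*$ is a maximiser with $Lu^*\ge0$, put
$$a_j=\frac{(Lu^*)\,t_j(u^*)}{s_j\{1+Q_s(u^*)\}},\qquad j=1,\dots,J.\tag{2.2}$$
Let $a_0$ be the midpoint of the range of $L\eta-\sum_ja_jt_j(\eta)$ over $\eta\in\Theta'$.

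Next we build substitutes for $t_j(\theta)+\xi_j$. Relabel the groups so that $|a_1|\ge\dots\ge|a_J|$. For $i\ge1$ take a smallest $2^{-i}$-net in $\Theta$ and spread mass $2^{-i}$ uniformly over it. This defines a probability distribution $\varpi$ on $\Theta$. Define distributions $\varpi_j$ and forecasts $\hat t_j$ by
$$\varpi_j(\eta)\propto\varpi(\eta)\exp\Big[-\frac12\sum_{k<j}\{Z_k-\mu_k(\eta)\}^2\Big],\qquad e^{-\hat t_j}=\sum_\eta\varpi_j(\eta)e^{-t_j(\eta)}.\tag{2.3}$$
We estimate $L\theta$ by
$$T(L,\Theta',s)=a_0+\sum_{j=1}^Ja_j\big(\hat t_j+1-Z_je^{\hat t_j}\big).\tag{2.4}$$

For our basic estimator we take $\Theta'=\Theta$ and $s=\lambda$, and write $\rho_L=\rho(L,\Theta,\lambda)$. When $L$ is evaluation at $x$, we write $\rho_x$ for $\rho_L$ and $\tilde\theta(x)$ for (2.4), and put
$$\tilde p(x)=G\{\delta\tilde\theta(x)\}.$$

To obtain sharp constants we adapt the weights to the unknown variances, using a smoothed form of Le Cam's discretisation device. Let
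$$\zeta=\sup_x\rho_x\in(0,1/2],\qquad\varepsilon=1\big/\big\lfloor\{1+\log(1/\zeta)\}^{1/2}\big\rfloor .$$
Neither depends on the test results. Let $\eta_1,\dots,\eta_M$ be a smallest $\varepsilon$-net in $\Theta$. For each pair $(m,m')$ choose a point at which $|\eta_m-\eta_{m'}|\ge\|\eta_m-\eta_{m'}\|-\varepsilon$, and let $\mathcal Y$ be the set of these points. Put
$$\psi_m(\eta)=\Big\{2\varepsilon-\max_{y\in\mathcal Y}|\eta(y)-\eta_m(y)|\Big\}_+,\qquad\phi_m=\psi_m\Big/\sum_{m'}\psi_{m'},$$
with $\phi_m=1/M$ if the denominator vanishes. The refined estimator is
$$\hat L=\sum_{m=1}^M\phi_m(\tilde\theta)\,T\{L,\Theta(\eta_m,5\varepsilon),\sigma^2(\eta_m)\}.\tag{2.5}$$
When $L$ is evaluation at $x$, we put $\hat p(x)=G(\delta\hat L)$.

Finally, for $\mathcal X=[0,1]$ and $x\in(0,1)$, we define a local polynomial version of odd order $\ell$ with bandwidth $h$. Let $K$ be a symmetric Lipschitz density on $\mathbb R$ supported in $[-1,1]$. Let $\mathbf S=(\int z^{k+k'}K(z)\,dz)_{0\le k,k'\le\ell}$, and let $K_0(z),\dots,K_\ell(z)$ be the entries of $\mathbf S^{-1}(1,z,\dots,z^\ell)^TK(z)$. The local polynomial approximation of $z\mapsto\theta(x+hz)$ is
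$$P_\theta(z)=\sum_{k=0}^\ell(L_k\theta)z^k,\qquad L_k\theta=\int K_k(z)\theta(x+hz)\,dz .$$
With $\hat L_k$ given by (2.5), our estimator and its error-free counterpart are
$$\hat p_h(x)=\int K_0(z)\,G\Big(\delta\sum_{k=0}^\ell\hat L_kz^k\Big)dz,\qquad p_h(x)=\int K_0(z)\,G\{\delta P_\theta(z)\}\,dz .\tag{2.6}$$

## 3 Theoretical properties

### 3.1 Arbitrary groups

**Condition A**

(A1) $\delta n_j\le\Lambda$ for all $j$.

(A2) $\Theta$ is convex and closed. For some $A>0$ and $0<\gamma<2$, and all $r\in(0,1]$, it contains an $r$-net for $\|\cdot\|$ with at most $\exp(Ar^{-\gamma})$ elements.

(A3) Some $\theta^\circ\in\Theta$ satisfies $\theta^\circ\ge c_0>0$.

Condition (A1) bounds the expected number of positives in a group. It covers bounded groups with a fixed curve, as well as the low prevalence and moderate pooling regimes of Delaigle and Hall (2012). Condition (A2) holds for Hölder balls of smoothness $\beta>d/2$ on $[0,1]^d$, with $\gamma=d/\beta$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Multivariate covariates are therefore included. Nothing is assumed about the positions of the covariates or their allocation to groups.

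In this subsection, $c$ and $C$ are positive constants depending only on $\Lambda,A,\gamma,c_0$. Infima are over all estimators.

**Theorem 3.1.** *Under Condition A, for every design and every $x\in\mathcal X$,*
$$c\,\delta^2\rho_x^2\le\inf_{\check p}\sup_{\theta\in\Theta}E_{\mathcal D}\{\check p-p(x)\}^2\le\sup_{\theta\in\Theta}E_{\mathcal D}\{\tilde p(x)-p(x)\}^2\le C\delta^2\rho_x^2 .$$

Thus $\rho_x$ measures the quality of a proposed grouping before any test is run. The theorem also shows that $\zeta\to0$ if and only if $p(x)/\delta$ can be estimated consistently in mean square, uniformly in $x$ and $\theta$.

For the refined estimator, put
$$I_\theta(u)=Q_{\sigma^2(\theta)}(u),\qquad r_L(\theta)=\rho\{L,\Theta(\theta,10\varepsilon),\sigma^2(\theta)\}.$$
Here $I_\theta(u)$ is the Fisher information in direction $u$. We write $r_x$ when $L$ is evaluation at $x$, and let $\mathcal R_x(\theta)=\delta^2\{1-p(x)\}^2r_x^2(\theta)$.

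**Theorem 3.2.** *Assume Condition A, and that all members of $\Theta$ are at least $c_0$. For every design, every $\theta\in\Theta$, and all $L$ and $x$, the following hold.*

*(i) There are numbers $B,\bar a_1,\dots,\bar a_J$, nonrandom given $\mathcal D$, such that*
$$\hat L-L\theta=B+\sum_j\bar a_j\xi_j+\Delta,\qquad B^2+\sum_j\bar a_j^2\sigma_j^2(\theta)\le(1+C\varepsilon)r_L^2(\theta),$$
*and $\max_j|\bar a_j|+(E_{\mathcal D}\Delta^2)^{1/2}\le C\varepsilon r_L(\theta)$. Moreover, $r_L(\theta)\le C\rho_L$.*

*(ii) $E_{\mathcal D}\{\hat p(x)-p(x)\}^2\le(1+C\varepsilon)\mathcal R_x(\theta)$.*

*(iii) Given $\mathcal D$, the minimax mean squared error for $p(x)$ over $\Theta(\theta,10\varepsilon)$ is at least $\{4/5-\omega(\zeta)\}\mathcal R_x(\theta)$. The function $\omega$ depends only on $\Lambda,A,\gamma,c_0$, and $\omega(\zeta)\to0$ as $\zeta\to0$.*

If $\zeta\to0$ then $\varepsilon\to0$. The risk of $\hat p(x)$ at each curve is then at most $5/4+o(1)$ times the minimax risk over a shrinking neighbourhood of that curve. In particular, the same factor applies to the maximal risk over $\Theta$.

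### 3.2 Clustered and random groups

We now make the risk explicit for two kinds of design. Expectations include the covariates, constants may depend on those in Condition B, and limits are taken as $\delta J\to\infty$.

**Condition B**

(B1) $\mathcal X=[0,1]$, $0<c_0<1$, $H>0$ and $\beta\ge1$. With $k=\lceil\beta\rceil-1$, the class $\Theta$ consists of all $\theta:[0,1]\to[c_0,1]$ whose derivatives of orders $1,\dots,k$ are bounded by $H$, and for which $\theta^{(k)}$ is $(\beta-k)$-Hölder with constant $H$.

(B2) The $n_j$ are nonrandom and different groups are independent. Given a latent variable $W_j$, the covariates of group $j$ are i.i.d. Each $X_{1,j}$ has a marginal density that is at least $c_1>0$ on $[0,1]$.

(B3) The $n_j$ are nonrandom and all covariates are i.i.d. Their density $f$ is bounded, at least $c_1>0$ on $[0,1]$, and continuous at $x\in(0,1)$.

Condition (B3) describes random groups and is a special case of (B2). In (B2), $W_j$ could be a household. Its distribution is unknown and may vary with $j$.

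**Theorem 3.3.** *Under (A1), (B1) and (B2),*
$$\sup_{x}\sup_{\theta\in\Theta}E\{\hat p(x)-p(x)\}^2=O\big\{\delta^2(\delta J)^{-2\beta/(2\beta+1)}\big\}.$$
*If (B3) also holds, this is the exact order of the minimax risk at $x$.*

For example, let $n_j=2$, with equal covariates in half of the groups and independent covariates in the rest. A smoother of $Z_j$ against individual covariates estimates $[q\{1-p(x)\}+\{1-p(x)\}^2]/2$, where $q=1-Ep(X)$. A smoother against group means involves values of $p$ far from $x$. So the estimators of Delaigle and Meister (2011) and Delaigle and Hall (2012) are both inconsistent in general, whereas Theorem 3.3 applies.

We turn to the exact bias and variance for random groups. Let $R=\int K_0^2$, $\Omega(z)=z/(1-z)$ and $\Pi_j=\prod_i\{1-p(X_{i,j})\}$, and define
$$V^*(x)=\frac{R\,\{1-p(x)\}^2}{h\,f(x)\sum_jn_jE\{\Omega(\Pi_j)\mid X_{1,j}=x\}}.\tag{3.1}$$

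**Theorem 3.4.** *Assume (A1), (B1) with $\beta=1$, and (B3). Let $h\to0$ and $\delta Jh^3/\log J\to\infty$.*

*(i) Uniformly in $\theta\in\Theta$, the variable $\{\hat p_h(x)-p_h(x)\}/V^*(x)^{1/2}$ has mean $o(1)$ and variance $1+o(1)$, and is asymptotically standard normal.*

*(ii) If $\theta\in\Theta$ is fixed and has $\ell+1$ continuous derivatives near $x$, then $p_h(x)-p(x)=B^*(x)+o(\delta h^{\ell+1})$, where*
$$B^*(x)=\frac{p^{(\ell+1)}(x)\,h^{\ell+1}}{(\ell+1)!}\int z^{\ell+1}K_0(z)\,dz .$$
*Consequently,*
$$E\{\hat p_h(x)-p(x)\}^2=V^*(x)+B^*(x)^2+o\{V^*(x)+\delta^2h^{2\ell+2}\}.$$

*(iii) Fix $\theta$ with $c_0<\theta<1$ and Lipschitz constant below $H$. The minimax mean squared error for $p_h(x)$ over $\Theta(\theta,h)$ is at least $\{1-o(1)\}V^*(x)$.*

The bias $B^*$ is that of Delaigle and Meister (2011, Theorem 3.1) for the same kernel, odd order and bandwidth. To compare variances, let $g_j=E(\Pi_j\mid X_{1,j}=x)$ and $g=\sum_jn_jg_j/N$. Their variance $V_{\rm DM}$ is (3.1) with the sum replaced by $N\Omega(g)$. Inverse-variance weighting by group size, in the spirit of Delaigle et al. (2014), replaces it by $\sum_jn_j\Omega(g_j)$. Since $\Omega$ is strictly convex,
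$$\sum_jn_jE\{\Omega(\Pi_j)\mid X_{1,j}=x\}\ \ge\ \sum_jn_j\Omega(g_j)\ \ge\ N\Omega(g).$$
The first inequality is strict unless $p$ is constant or all $n_j=1$. For $n_j=2$ and $\delta\to0$,
$$V_{\rm DM}/V^*\to E\{\theta(x)+\theta(X)\}\;E\big[\{\theta(x)+\theta(X)\}^{-1}\big].$$
This limit can be made arbitrarily large by taking $c_0$ small and $\theta$ small near $x$ only. Part (iii) shows that no further uniform reduction of the variance is possible with the same centring. Note also that part (ii) concerns the mean squared error itself, rather than an approximation in probability.

The improvement has a price. Delaigle and Meister need smoothness of $p$ and positivity of $f$ only near $x$, and they allow $p$ to vanish. Theorem 3.4 uses the global assumptions (B1) and (B3), and a narrower range of bandwidths. For fixed $\delta$, that range contains the optimal order $h\asymp N^{-1/(2\ell+3)}$.

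## 4 Tests with errors

Suppose that, independently across groups, a negative group tests positive with known probability $p_1$, and a positive group tests negative with known probability $p_2$. Assume $\kappa_0=1-p_1-p_2>0$, and let $Z_j$ indicate a negative test result. Redefine
$$\mu_j(\theta)=p_2+\kappa_0e^{-t_j(\theta)},\qquad\sigma_j^2(\theta)=\kappa_0^{-2}e^{2t_j(\theta)}\mu_j(\theta)\{1-\mu_j(\theta)\}.$$
Replace $Z_j$ by $(Z_j-p_2)/\kappa_0$ in $\xi_j$ and in (2.4), but not in (2.3). In the definitions of $\rho_L$ and $\tilde\theta$, replace the working variances $\lambda_j$ by $\nu_j=\lambda_j+p_1$.

**Theorem 4.1.** *With these changes, Theorems 3.1 and 3.2 hold under their stated assumptions. The constants and $\omega$ depend also on a lower bound for $\kappa_0$.*

## 5 Conclusion

Under Condition A, the quantity (2.1) determines the pointwise difficulty of every grouping, and one method attains it. For random groups satisfying the conditions of Theorem 3.4, the method also yields a local polynomial estimator with optimal variance. We have not treated over-pooling, where $\delta n_j\to\infty$, or adaptation to an unknown class $\Theta$. The nets in Section 2 can be very large, and we make no claim about computational efficiency or numerical performance.

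## Appendix: Proofs

Write $U=U(\Theta)$, and $\|\cdot\|_2$, $\|\cdot\|_4$ for norms of random variables. Sections A.1 to A.3 are conditional on $\mathcal D$ and are written for the model of Section 4, so they also prove Theorem 4.1. For perfect tests, $\nu=\lambda$.

Since $1-\mu_j=p_1+\kappa_0(1-e^{-t_j})$ and $0\le t_j\le\Lambda$, we have, for $\eta,\eta'\in\Theta$,
$$\begin{gathered}|t_j(u)|\le\lambda_j\|u\|,\qquad|\xi_j|\le C,\qquad|\sigma_j^2(\eta)-\sigma_j^2(\eta')|\le C\lambda_j\|\eta-\eta'\|,\\ \sigma_j^2(\eta)\le C\nu_j,\qquad\sigma_j^2(\eta)\ge c\nu_j\ \text{ if }\eta\ge c_0/2.\end{gathered}\tag{A.1}$$
The score of $Z_j$ in direction $u$ is $t_j(u)\xi_j/\sigma_j^2$.

We use the following form of the van Trees inequality (Gill and Levit, 1995). Suppose a smooth family indexed by $\tau\in[-1,1]$ has Fisher information at most $I$, and a smooth target has derivative at least $b>0$ in $\tau$. Then every estimator of the target has maximal mean squared error at least $b^2/(\pi^2+I)$.

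### A.1 Two lemmas

In both lemmas $c\nu_j\le s_j\le C\nu_j$, and $B(\eta)=a_0+\sum_ja_jt_j(\eta)-L\eta$. The first assertion below is due to Donoho (1994).

**Lemma A.1.** *We have $b^2+\sum_ja_j^2s_j=\rho^2(L,\Theta',s)$, where*
$$b=\sup_{\eta\in\Theta'}|B(\eta)|=\sup_{u\in U(\Theta')}\Big|Lu-\sum_ja_jt_j(u)\Big|.$$
*Also $\rho(L,\Theta',s)\le C\rho_L$, $\sum_ja_j^2\nu_j\le C\rho_L^2$, and $|a_j|\le C\zeta\rho_L$ for $j\ge1$.*

*Proof.* The two suprema agree by the choice of $a_0$. Put $Q^*=Q_s(u^*)$. The derivative of $Lu/\{1+Q_s(u)\}^{1/2}$ at $u^*$, towards any $u\in U(\Theta')$, is nonpositive. That is,
$$Lu-\sum_ja_jt_j(u)\le Lu^*-\sum_ja_jt_j(u^*)=\frac{Lu^*}{1+Q^*}.$$
By symmetry of $U(\Theta')$, the right side equals $b$. As $\sum_ja_j^2s_j=b^2Q^*$, the identity follows.

The next two bounds follow from $s_j\asymp\nu_j$. For the last, (2.2) and (A.1) give $|a_j|\le C\rho_L\|u^*\|(1+Q^*)^{-1/2}$, and the definition of $\zeta$ gives $\|u^*\|\le\zeta\{1+Q_\nu(u^*)\}^{1/2}$. ∎

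By the Cauchy–Schwarz inequality, no weights give a smaller value of $b^2+\sum_ja_j^2s_j$. This criterion is strictly convex, so (2.2) does not depend on the choice of $u^*$.

**Lemma A.2.** *Let $\alpha=(2-\gamma)/(2+\gamma)$. For every $\theta\in\Theta$, whether or not it lies in $\Theta'$,*
$$T(L,\Theta',s)-L\theta=B(\theta)+\sum_ja_j\xi_j+\Delta,\qquad\|\Delta\|_2\le C\rho_L\zeta^\alpha .$$

*Proof.* Write $\mu_j=\mu_j(\theta)$, $\hat\mu_j=\sum_\eta\varpi_j(\eta)\mu_j(\eta)$, $D_k=\sum_{j\le k}(\hat\mu_j-\mu_j)^2$ and $\Lambda_k=\sum_{j\le k}\lambda_j$. We first show that
$$\|D_k\|_2\le C\Lambda_k^{\gamma/(2+\gamma)}\quad\text{for all }k.\tag{A.2}$$
If $\Lambda_k\le1$, this follows from $|\hat\mu_j-\mu_j|\le\lambda_j$. Suppose $\Lambda_k>1$.

The function $y\mapsto\exp\{-(Z_j-y)^2/2\}$ is concave on $[0,1]$. Hence including observation $j$ multiplies the normalising constant in (2.3) by at most $\exp\{-(Z_j-\hat\mu_j)^2/2\}$. That constant is a sum of nonnegative terms, so each atom $\eta$ of $\varpi$ satisfies
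$$\sum_{j\le k}(Z_j-\hat\mu_j)^2\le\sum_{j\le k}\{Z_j-\mu_j(\eta)\}^2-2\log\varpi(\eta).$$
Expanding the squares gives
$$D_k\le F+2\sum_{j\le k}(Z_j-\mu_j)\{\hat\mu_j-\mu_j(\eta)\},\qquad F=\sum_{j\le k}\{\mu_j(\eta)-\mu_j\}^2-2\log\varpi(\eta).$$
The random term is a martingale. Since ${\rm var}\,Z_j\le1/4$, its second moment is at most $2ED_k+2F$. Thus $\|D_k\|_2\le F+(2\|D_k\|_2+2F)^{1/2}$, which gives $\|D_k\|_2\le C(F+1)$. Taking $\eta$ nearest to $\theta$ in the $2^{-i}$-net, we get $F\le C(\Lambda_k2^{-2i}+2^{i\gamma})$. The choice $2^i\asymp\Lambda_k^{1/(2+\gamma)}$ proves (A.2).

Now let $d_j=\hat t_j-t_j(\theta)$. Then $|d_j|\le\Lambda$, $|d_j|\le C|\hat\mu_j-\mu_j|$, and direct calculation gives
$$\Delta=\sum_ja_j(1+d_j-e^{d_j})+\sum_ja_j(e^{d_j}-1)\xi_j .\tag{A.3}$$
Because of the ordering, $\{j:|a_j|>y\}$ is an initial segment of the indices. By Lemma A.1, the $\lambda_j$ in that segment sum to at most $C\rho_L^2/y^2$. Minkowski's inequality and (A.2) therefore give
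$$\Big\|\sum_j|a_j|d_j^2\Big\|_2\le\int_0^{C\zeta\rho_L}\Big\|\sum_{j:|a_j|>y}d_j^2\Big\|_2dy\le C\int_0^{C\zeta\rho_L}\Big(\frac{\rho_L}y\Big)^{1-\alpha}dy\le C\rho_L\zeta^\alpha .$$
The integral converges because $\gamma<2$. This bounds the first sum in (A.3). The second sum is a martingale, with second moment at most
$$C\max_j|a_j|\;E\sum_j|a_j|d_j^2\le C\rho_L^2\zeta^{1+\alpha}\le C\rho_L^2\zeta^{2\alpha}.\qquad∎$$

### A.2 Proof of Theorem 3.1

The two lemmas and (A.1) give
$$\|\tilde\theta(x)-\theta(x)\|_2\le C\rho_x .\tag{A.4}$$
The upper bound follows because $G$ is 1-Lipschitz.

For the lower bound, let $u^*=(\eta-\eta')/2$ attain $\rho_x$, and put
$$\theta_\tau=\theta^\circ/2+(\eta+\eta')/4+\tau u^*/2,\qquad|\tau|\le1.$$
These functions lie in $\Theta$ and are at least $c_0/2$. By (A.1), the information is at most $CQ_\nu(u^*)$. The derivative of $G\{\delta\theta_\tau(x)\}$ is at least $\delta e^{-\Lambda}u^*(x)/2$. The van Trees inequality completes the proof. ∎

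### A.3 Proof of Theorem 3.2

*Part (i).* Write $r=r_L(\theta)$. For $\eta\in\Theta$, convexity gives $\eta+\varepsilon(\Theta-\eta)\subset\Theta(\eta,\varepsilon)$. Hence $\varepsilon U\subset U\{\Theta(\eta,\varepsilon)\}$. With (A.1), this yields
$$c\varepsilon\rho_L\le r\le C\rho_L .\tag{A.5}$$
By Lemma A.2, the error of the $m$th estimator in (2.5) is $A_m+\Delta_m$, where $A_m=B_m(\theta)+\sum_ja_{jm}\xi_j$. The same inclusion and Lemma A.1 give
$$\Big|Lu-\sum_ja_{jm}t_j(u)\Big|\le C\rho_L/\varepsilon\qquad\text{for all }u\in U\text{ and all }m.\tag{A.6}$$
Taking $u=(\theta-\eta_m)/2$ and using $|B_m(\eta_m)|\le C\rho_L$, we get $|B_m(\theta)|\le C\rho_L/\varepsilon$. For any fixed weights,
$$E\Big(\sum_ja_j\xi_j\Big)^4\le3\Big(\sum_ja_j^2\sigma_j^2\Big)^2+C\max_ja_j^2\sum_ja_j^2\sigma_j^2 .\tag{A.7}$$
Thus $\|A_m\|_4\le C\rho_L/\varepsilon$ for every $m$.

Define $B=\sum_m\phi_m(\theta)B_m(\theta)$ and $\bar a_j=\sum_m\phi_m(\theta)a_{jm}$. Choose $m'$ with $\|\theta-\eta_{m'}\|\le\varepsilon$. Then $\psi_{m'}(\theta)\ge\varepsilon$.

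If $\phi_m(\theta)>0$, evaluation at the point chosen for $(m,m')$ shows that $\|\eta_m-\eta_{m'}\|\le4\varepsilon$. Therefore
$$\theta\in\Theta(\eta_m,5\varepsilon)\subset\Theta(\theta,10\varepsilon).$$
By (A.1), $\sigma_j^2(\eta_m)$ and $\sigma_j^2(\theta)$ then differ by a factor of at most $1+C\varepsilon$. For such $m$, Lemma A.1 gives
$$B_m(\theta)^2+\sum_ja_{jm}^2\sigma_j^2(\theta)\le(1+C\varepsilon)r^2.$$
By convexity, the same bound holds for $B$ and $\bar a$.

The remainder is
$$\Delta=\sum_m\phi_m(\tilde\theta)\Delta_m+\sum_m\{\phi_m(\tilde\theta)-\phi_m(\theta)\}A_m .$$
Since $\sum_m\psi_m(\theta)\ge\varepsilon$,
$$\Phi:=\sum_m|\phi_m(\tilde\theta)-\phi_m(\theta)|\le\min\Big\{2,\ \frac{2M}\varepsilon\max_{y\in\mathcal Y}|\tilde\theta(y)-\theta(y)|\Big\}.$$
By (A.4) and $|\mathcal Y|\le M^2$, we have $\|\Phi\|_2\le CM^2\zeta/\varepsilon$, and so $\|\Phi\|_4\le CM(\zeta/\varepsilon)^{1/2}$. Hölder's inequality gives
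$$\|\Delta\|_2\le C\rho_L\big(M\zeta^\alpha+M^2\zeta^{1/2}\varepsilon^{-3/2}\big)\le C\rho_L\varepsilon^2 .$$
The last step uses $M\le\exp(A\varepsilon^{-\gamma})$, $\zeta\le\exp(1-\varepsilon^{-2})$ and $\gamma<2$. Likewise $|\bar a_j|\le C\zeta\rho_L\le C\varepsilon^2\rho_L$. Now (A.5) proves (i).

*Part (ii).* Let $\hat e=\hat L-L\theta$. We have $\min(|\hat e|,\hat e^2)\le4(\hat e-\Delta)^2+2|\Delta|$. By (i) and (A.7),
$$\|\min(|\hat e|,\hat e^2)\|_2\le C(r^2+\varepsilon r).\tag{A.8}$$
Also, for all real $t$ and $y$,
$$|G(t+y)-G(t)-G'(t)y|\le\min(|y|,y^2).\tag{A.9}$$
For evaluation at $x$, we have $r\le C\zeta\le C\varepsilon$. Hence $\hat p(x)-p(x)$ differs from $\delta\{1-p(x)\}\hat e$ by at most $C\delta\varepsilon r$ in $\|\cdot\|_2$. As $1-p(x)\ge e^{-\Lambda}$, (ii) follows from (i).

*Part (iii).* Let $u^*=(\eta-\eta')/2$ attain $r_x(\theta)$, with $\eta,\eta'\in\Theta(\theta,10\varepsilon)$. We may assume $u^*(x)>0$. Put $I^*=I_\theta(u^*)$ and $\theta_\tau=(\eta+\eta')/2+\tau u^*$ for $|\tau|\le1$.

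The target has derivative $\{1+O(\varepsilon)\}\delta\{1-p(x)\}u^*(x)$ in $\tau$. Any estimator of it can be projected on its range and converted into an estimator of $\tau$. It therefore suffices to show that the minimax risk for $\tau$ is at least $\{4/5-o(1)\}/(1+I^*)$ along any sequence of problems with $\zeta\to0$. Passing to a subsequence, assume that $I^*\to I\in[0,\infty]$.

If $I=\infty$, the van Trees inequality gives the bound $1/\{\pi^2+(1+C\varepsilon)I^*\}$, which suffices.

If $I<\infty$, let $\chi_j$ be the score of $Z_j$ at $\tau=0$. Under $\tau=0$, the $\chi_j$ are independent and centred, with $|\chi_j|\le C\|u^*\|\le C\varepsilon$ and $\sum_jE\chi_j^2\to I$. The likelihood ratio of $Z_j$ is $1+\tau\chi_j\{1+O(\varepsilon)\}$, where the $O(\varepsilon)$ term is nonrandom. The log likelihood ratio is thus
$$\tau\sum_j\chi_j-\tau^2I/2+o_P(1),$$
and $\sum_j\chi_j$ converges in distribution to $N(0,I)$. So the experiments converge to that of observing $N(\tau\sqrt I,1)$.

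By the asymptotic minimax theorem (Le Cam, 1986), the lower limit of the minimax risks is at least the minimax risk of the limit experiment. That risk is 1 if $I=0$. Donoho et al. (1990) show that the minimax risk for a normal mean in $[-b,b]$, with unit variance, is at least $(4/5)b^2/(1+b^2)$. For $I>0$, this gives at least $(4/5)/(1+I)$ for $\tau$. ∎

### A.4 Proof of Theorem 3.3

From here on, tests are perfect and expectations include the design. Under (B1), Conditions (A2) and (A3) hold, with $\gamma=1$.

Every $u\in U$ satisfies
$$\int u^2\ge c\|u\|^{2+1/\beta}\ge c\|u\|^3.\tag{A.10}$$
To see this, take an interval of length $l=c'\|u\|^{1/\beta}$ containing a maximiser of $|u|$. On it, $u$ differs from its Taylor polynomial at that point by at most $Hl^\beta$. By equivalence of norms on polynomials, the Taylor polynomial has $L_2$ norm at least $c\,l^{1/2}\|u\|$ there. Choosing $c'$ small proves (A.10).

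Let $s_j\asymp\lambda_j$ be a function of the covariates of group $j$, and put
$$q_j(u)=\frac{t_j(u)^2}{s_j},\qquad\bar q_j(u)=E\{q_j(u)\mid W_j\},\qquad m(u)=\sum_jE\min\{\bar q_j(u),\delta\|u\|^2\}.$$

**Lemma A.3.** *Assume (A1), (B1) and (B2). Then $m(u)\ge c\delta J\int u^2$ for $u\in U$. Fix $\kappa\in(0,1/2)$, and let $b_J\sqrt J\to\infty$. For large $J$, with probability at least $1-e^{-\sqrt J}$, every $u\in U$ is within distance $J^{-1/2}$ of some $u'\in U$ for which*
$$\|u'\|<b_J\qquad\text{or}\qquad m(u')\le(1+C\kappa)\{1+Q_s(u)\}.$$

*Proof.* Fix $u$ and $j$. Let $n=n_j$ and $S=\sum_iu(X_{i,j})$, so that $q_j\asymp\delta S^2/n$. Let $\bar u$ and $\varsigma^2$ be the mean and variance of $u(X_{1,j})$ given $W_j$. Then
$$E(S^2/n\mid W_j)=n\bar u^2+\varsigma^2,\qquad E(S^4/n^2\mid W_j)\le C\{(n\bar u^2+\varsigma^2)^2+\|u\|^2\varsigma^2\}.$$
The first identity gives $\bar q_j\ge c\delta E\{u^2(X_{1,j})\mid W_j\}$, and hence the bound on $m(u)$. The second gives $E(q_j^2\mid W_j)\le C(\bar q_j^2+\delta\|u\|^2\bar q_j)$.

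Put $q_j'=q_j\min(1,\delta\|u\|^2/\bar q_j)$, with $q_j'=0$ if $\bar q_j=0$. These variables are independent, and
$$0\le q_j'\le q_j,\qquad\sum_jEq_j'=m(u),\qquad Eq_j'^{\,2}\le C\delta\|u\|^2Eq_j'.$$
Chernoff's bound, with $e^{-y}\le1-y+y^2/2$ for $y\ge0$, and then (A.10), give
$$P\{Q_s(u)<(1-\kappa)m(u)\}\le\exp\Big\{-\frac{\kappa^2m(u)^2}{2\sum_jEq_j'^{\,2}}\Big\}\le\exp(-c\kappa^2J\|u\|).$$

The set $U$ contains a $\kappa J^{-1/2}$-net with at most $\exp(C\sqrt J/\kappa)$ elements. By a union bound, with the stated probability, $Q_s(u')\ge(1-\kappa)m(u')$ for all net elements with $\|u'\|\ge b_J$. Finally, if $u'$ is the net element nearest to $u$, (A1) gives
$$Q_s(u')^{1/2}\le Q_s(u)^{1/2}+C\kappa\le(1+C\kappa)\{1+Q_s(u)\}^{1/2}.\qquad∎$$

Apply the lemma with $s=\lambda$ and $b_J=(\delta J)^{-\beta/(2\beta+1)}$. In the first alternative, $\|u\|\le2b_J$. Otherwise $\|u\|\le2\|u'\|$, and (A.10) gives
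$$\frac{\|u\|^2}{1+Q_\lambda(u)}\le\frac{C}{\delta J\|u'\|^{1/\beta}}\le Cb_J^2 .$$
Therefore
$$P\{\zeta>C(\delta J)^{-\beta/(2\beta+1)}\}\le e^{-\sqrt J}.\tag{A.11}$$
Theorem 3.2 bounds the conditional risk by $C\delta^2\zeta^2$, and $\zeta\le1/2$ always. This proves the upper bound.

For the lower bound, take a smooth compactly supported $\varphi$ with $\varphi(0)=1$, and put $l=(\delta J)^{-1/(2\beta+1)}$. Let
$$u(y)=c\,l^\beta\big[\varphi\{(y-x)/l\}-E\varphi\{(X-x)/l\}\big].$$
For small $c$, the functions $(1+c_0)/2+\tau u$, $|\tau|\le1$, lie in $\Theta$. Since $Eu(X)=0$, their information is at most $C\delta JEu^2(X)\le C$. Also $u(x)\ge cl^\beta/2$ eventually. The van Trees inequality gives the result. ∎

### A.5 Proof of Theorem 3.4

Take $W_j$ constant. Let $w_j=\lambda_j/\sigma_j^2(\theta)$ and $\bar w_j=E(w_j\mid X_{1,j}=x)$, and put
$$v=\frac R{\delta hf(x)\sum_j\bar w_j}\asymp\frac1{\delta Jh},\qquad\text{so that}\qquad V^*(x)=\delta^2\{1-p(x)\}^2v.$$
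Write $k_h(y)=h^{-1}K_0\{(y-x)/h\}$. Recall that $\int K_0=1$, and that $\int z^kK_0(z)\,dz=0$ for $1\le k\le\ell$. The estimates in Steps 1 to 4 are uniform in $\theta$ and in the group sizes.

*Step 1: information in one group.* Drop the index $j$, and write $S_u=\sum_{i\le n}u(X_i)$. We have $w=\lambda/(e^{\lambda y}-1)$ with $y=S_\theta/n\in[c_0,1]$. As a function of $y$, this is Lipschitz and bounded away from zero and infinity, uniformly in $\lambda\le\Lambda$.

Let $w^x$ be $w$ with $X_1$ replaced by $x$. It is independent of $X_1$, and $|w-w^x|\le C|X_1-x|/n$. For bounded $u$ and $\varphi$ with $E\varphi(X)=0$, exchangeability and independence give
$$E(wS_\varphi S_u)=nE\{w\varphi(X_1)S_u\},\qquad E\{w^x\varphi(X_1)S_u\}=\bar w\,E\{\varphi(X)u(X)\}.$$
By the Cauchy–Schwarz inequality,
$$\big|E(wS_\varphi S_u)-n\bar wE\{\varphi(X)u(X)\}\big|\le C\|(X-x)\varphi(X)\|_2\|S_u\|_2 .\tag{A.12}$$

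Choose $\varphi=k_h/f-1$. Then $\|(X-x)\varphi(X)\|_2\le C$ and $E\varphi^2(X)\sim R/\{hf(x)\}$. Taking $u=\varphi$ in (A.12) gives $E(wS_\varphi^2)\sim n\bar wR/\{hf(x)\}$.

For general $u$, we have $E\{\varphi(X)u(X)\}=L_0u-Eu(X)$ and $n|Eu(X)|\le\|S_u\|_2$. So (A.12) gives
$$n\bar w|L_0u|\le\{E(wS_u^2)\}^{1/2}\big[\{E(wS_\varphi^2)\}^{1/2}+C\big].$$
With $s=\sigma^2(\theta)$ we have $q_j(u)=\delta wS_u^2/n$. Hence, uniformly in $u$,
$$Eq_j(u)\ge\{1-o(1)\}\,\delta\bar w_jhf(x)(L_0u)^2/R .$$
For small $h$, the right side is at most $\delta\|u\|^2$. Summing over $j$ gives the first of the bounds
$$(L_0u)^2\le\{1+o(1)\}v\,m(u),\qquad(L_ku)^2\le Ch^{-1}\int u^2\le Cv\,m(u).\tag{A.13}$$
The second follows from the Cauchy–Schwarz inequality and Lemma A.3.

*Step 2: upper bounds.* Apply Lemma A.3 with $s=\sigma^2(\theta)$ and $b_J=h^{1/4}v^{1/2}$. Note that $b_J\sqrt J\to\infty$ and $b_J+J^{-1/2}=o(v^{1/2})$. In the first alternative, $L_ku=o(v^{1/2})$. In the second, we apply (A.13) to $u'$.

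Let $\kappa$ decrease to zero slowly, and use also (A.11). Outside an event of probability $O(e^{-\sqrt J})$, we obtain
$$r_{L_0}^2(\theta)\le\{1+o(1)\}v,\qquad\rho_{L_k}^2\le Cv\quad(0\le k\le\ell),\qquad\varepsilon=o(1).\tag{A.14}$$
These quantities are always bounded and $v\ge c/J$, so the exceptional event is negligible in the expectations below.

Write $\hat e_k=\hat L_k-L_k\theta$. Decompose $\hat e_0$ as in Theorem 3.2(i), and let $V=\sum_j\bar a_j^2\sigma_j^2(\theta)$. By that theorem, (A.8) and (A.14),
$$E(B^2+V)\le\{1+o(1)\}v,\quad E\Delta^2=o(v),\quad E\hat e_k^2=O(v),\quad E\min(\hat e_k^2,\hat e_k^4)=o(v).\tag{A.15}$$

*Step 3: the term $B$ is negligible.* Let $u_0=ch^2\{k_h-Ek_h(X)\}$. For small $c$ we have $u_0\in U$, $\|u_0\|\le h$ and $L_0u_0\sim chR$.

Apply (A.12) with $\varphi=u=u_0$, using $Eu_0^2(X)\sim c^2h^3f(x)R$ and $\|(X-x)u_0(X)\|_2=O(h^2)$. This gives
$$EI_\theta(u_0)\sim(L_0u_0)^2/v\asymp\delta Jh^3\to\infty .\tag{A.16}$$

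The constant $(1-c_0)/2$ belongs to $U$. Hence $\zeta\ge cJ^{-1/2}$ and $1/\varepsilon\le C(\log J)^{1/2}$ for every design. Averaging (A.6) with the weights $\phi_m(\theta)$, we get
$$L_0u_0\le V^{1/2}I_\theta(u_0)^{1/2}+C\rho_{L_0}(\log J)^{1/2}.$$
The last term has expectation $O\{(v\log J)^{1/2}\}=o(h)$, by the bandwidth condition. Taking expectations, and using the Cauchy–Schwarz inequality and (A.16), we find $EV\ge\{1-o(1)\}v$. By (A.15), it follows that $EV\sim v$ and $EB^2=o(v)$.

By (A.14), also $V/v\to1$ and $\max_j|\bar a_j|/v^{1/2}\to0$ in probability. Lyapunov's theorem, applied given $\mathcal D$, shows that $\hat e_0/v^{1/2}$ is asymptotically standard normal. Its mean is $o(1)$ and its variance is $1+o(1)$.

*Step 4: part (i).* The map $\theta\mapsto P_\theta$ reproduces constants, so $P_\theta(z)=\theta(x)+O(h)$ on $[-1,1]$. Hence $G'\{\delta P_\theta(z)\}=1-p(x)+O(h)$. By (A.9) and the moment properties of $K_0$,
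$$\big|\hat p_h(x)-p_h(x)-\delta\{1-p(x)\}\hat e_0\big|\le C\delta\sum_{k=0}^\ell\big\{h|\hat e_k|+\min(|\hat e_k|,\hat e_k^2)\big\}.$$
By (A.15), the right side is $o(\delta v^{1/2})$ in $\|\cdot\|_2$. This proves (i).

*Step 5: part (ii).* Let $D(z)=\theta(x+hz)-P_\theta(z)$. Then $\int K_0D=0$. Also $D=O(h^{\ell+1})$, because polynomials of degree $\ell$ are reproduced. By the mean value theorem,
$$\int K_0(z)p(x+hz)\,dz-p_h(x)=\delta\int K_0(z)\{1-p(x)+O(h)\}D(z)\,dz=O(\delta h^{\ell+2}).$$
Taylor's formula shows that the first integral equals $p(x)+B^*(x)+o(\delta h^{\ell+1})$. Together with (i), this proves (ii).

*Step 6: part (iii).* If $c$ in Step 3 is small enough, the functions $\theta+\tau u_0$, $|\tau|\le1$, lie in $\Theta(\theta,h)$. By (A.1) and (A.16), their information is $\{1+o(1)\}(L_0u_0)^2/v$, which diverges. The derivative of $p_h(x)$ in $\tau$ is
$$\delta\int K_0(z)\,G'\{\delta P_{\theta+\tau u_0}(z)\}P_{u_0}(z)\,dz=\delta\{1-p(x)\}L_0u_0+O(\delta h^2).$$
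Since $L_0u_0\asymp h$, the van Trees inequality gives the lower bound $\{1-o(1)\}V^*(x)$. ∎
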